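# Robust Planning in Observable POMDPs Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning when the state is seen through a noisy sensor and the transitions are known only up to a rectangular uncertainty set. Either difficulty alone is tractable. Robust Markov decision processes are solved by dynamic programming, and Partially Observable Markov Decision Processes (POMDPs) with informative sensors are solved in quasi-polynomial time by short-memory policies. We prove that the combination is PSPACE-complete. This holds for a sensor that reports the true state except with an arbitrarily small constant probability, and for total variation, contamination, interval, KL and $\chi^2$ sets of arbitrarily small radius. It holds even at additive error $H^{1-\xi}$, where $H$ is the horizon and $\xi>0$ is any constant. We also show that near-optimal robust policies in observable models with $S$ states can require $\Omega(S)$ bits of memory, which is tight up to a logarithmic factor. For total variation and contamination sets, error $\epsilon H$ is achievable in polynomial time for every fixed $\epsilon>0$.

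## 1 Introduction

An agent trained in a simulator usually meets two problems at deployment: its sensors are noisy, and the real dynamics differ from the simulated ones. Robust POMDPs (Osogami, 2015) model both. The agent acts on its observations, while an adversary picks each transition from a small set around the nominal one.

Each problem has a satisfactory theory in isolation. With an exact sensor, rectangular uncertainty can be handled by dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). With exact dynamics, planning is hard in general (Papadimitriou and Tsitsiklis, 1987), but it takes quasi-polynomial time when the sensor is *observable* (Golowich et al., 2022a). An observable sensor makes the distant past irrelevant to the current belief, so a logarithmic window of history suffices.

To our knowledge, the known lower bounds for robust POMDPs do not apply when the agent's sensor is observable. This leaves the following question.

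> **Does an informative sensor make robust planning tractable, as it does ordinary planning?**

We show that it does not, for any of the standard uncertainty sets. The resulting picture is as follows.

| | Exact sensor | Noisy observable sensor |
|---|---|---|
| Exact dynamics | polynomial time, no memory | quasi-polynomial time, polylogarithmic memory |
| Uncertain dynamics | polynomial time, no memory | **PSPACE-complete, $\tilde\Theta(S)$ bits of memory** |

The model is given to the planner, so the obstruction also applies to robust reinforcement learning with any amount of data.

### 1.1 Technical novelty

Classical hard POMDPs keep a secret in the state for the whole episode. An observable sensor exposes such a secret quickly, so a different mechanism is needed.

- **The adversary stores the secret.** The information lives in small perturbations of the transition probabilities, and the sensor erases most of it at every step. We give the agent side bets that pay whenever the new perturbation differs from an amplified copy of the old one. Restoring the information is then in the adversary's interest.
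- **The sensor is neutralized.** An agent who sees the state could simply bet on it. We reward the agent for reporting its observation, and let bets on the state count only when the report is wrong.
- **One construction covers all standard sets.** It uses the uncertainty set only around point masses, and for small multiplicative perturbations of one other distribution.

The bets act as Lagrange multipliers for a belief update. Enforcing consistency by side bets is familiar from Crémer and McLean (1988), and tracking promised continuation values from Abreu et al. (1990).

### 1.2 Related works

**Observable POMDPs.** Observability was introduced by Even-Dar et al. (2007). Golowich et al. (2022a) plan in $\gamma$-observable POMDPs in time $H(OA)^{O(\log(SH/\epsilon)/\gamma^4)}$, and Golowich et al. (2022b) give a learning algorithm. Their rewards are functions of observations; Liu and Zhang (2023) use the same truncation with state–action rewards. Kara and Yüksel (2022) obtain short-memory policies from mixing conditions. None of these guarantees is for the robust objective.

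**Robust POMDPs.** Bovy et al. (2024) interpret robust POMDPs as games, and show that the value depends on what the adversary sees and when it commits. Latha et al. (2026) obtain finite-horizon PSPACE-hardness by inheritance from unrestricted POMDPs. Brice et al. (2026) and Bovy et al. (2026) study multi-environment POMDPs, in which one model is chosen from a finite list at the start. In our instances the uncertainty is rectangular and every individual model is observable.

**Partially observable games.** Liu and Zhang (2023) give quasi-polynomial algorithms for observable games with information sharing. Their Proposition 1, the closest lower bound to ours, shows PSPACE-hardness without sharing when the *joint* observation is observable. That condition is automatic once the adversary sees the state, and it places no requirement on the agent's own sensor.

## 2 Preliminary

A POMDP has horizon $H$, $S$ states, $A$ actions and $O$ observations. It is specified by an initial distribution $\mu_1$, emissions $\mathbb O_h(\cdot\mid s)$, nominal transitions $\mathbb T_h(\cdot\mid s,a)$ and rewards $r_h(s,a)\in[0,1]$. The input lists these rational tables for every $h\in[H]$.

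An *uncertainty rule* $\mathcal U$ assigns to each distribution $P$ a compact convex set of distributions $\mathcal U(P)\ni P$. At step $h$ of the robust POMDP:

1. The agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, chooses $a_h$, and earns $r_h(s_h,a_h)$, which it does not observe.
2. The adversary, knowing the trajectory so far, chooses $Q\in\mathcal U(\mathbb T_h(\cdot\mid s_h,a_h))$.
3. The next state is drawn from $Q$.

**Policy and value.** A policy $\pi$ maps the agent's past observations and actions, and its current observation, to a distribution over actions. For a policy started at step $h$, let $\alpha_h^\pi(s)$ be its worst-case expected reward from state $s$. Write $\pi^{o,a}$ for its continuation after $(o,a)$. Backward induction for the adversary gives $\alpha_{H+1}^\pi=0$ and

$$
\alpha_h^\pi(s)=\sum_{o,a}\mathbb O_h(o\mid s)\,\pi(a\mid o)\Big[r_h(s,a)+\min_{Q\in\mathcal U(\mathbb T_h(\cdot\mid s,a))}\big\langle Q,\alpha_{h+1}^{\pi^{o,a}}\big\rangle\Big].\tag{1}
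$$

The robust value of $\pi$ is $V^\pi=\langle\mu_1,\alpha_1^\pi\rangle$, and $V^\star=\max_\pi V^\pi$.

### 2.1 Planning objectives

A policy is *$\epsilon$-optimal* if $V^\pi\ge V^\star-\epsilon$. We are interested in the time needed to find one and the memory needed to run it.

A policy has *$M$ memory states* if it keeps a variable in $[M]$ and draws its action and next memory value from a kernel depending only on the step, the current memory value and the current observation. The initial value may be random. Such a policy uses $\log_2M$ bits. In particular, a window of length $L$ uses $O(L\log(OA))$ bits.

## 3 Observable Robust POMDPs

A sensor is *$\gamma$-observable* if $\|\mathbb O_hb-\mathbb O_hb'\|_1\ge\gamma\|b-b'\|_1$ for all state distributions $b,b'$. Our lower bounds use the simplest sensors of this kind.

**Assumption 1** ($\eta$-noisy sensor). Observations are states. At each step, independently, the sensor *glitches* with probability $\eta$ and outputs a sample from a fixed distribution $\nu$. Otherwise it outputs the true state. The sensor is *uniform* if $\nu$ is uniform on all states.

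Such a sensor is $(1-\eta)$-observable. Next we describe the uncertainty rules, writing $e_s$ for the point mass at $s$.

**Assumption 2** (regular rule). There are $\rho\in[0,1)$ and $\tau\in(0,1]$ such that:

1. $\mathcal U(e_s)=\{Q:Q(s)\ge1-\rho\}$ for every $s$.
2. $\mathcal U(P)$ contains every distribution $Q$ with $|Q(s)-P(s)|\le\tau P(s)$ for all $s$.

The usual rules of radius $c\in(0,1)$ are all regular.

| Rule | $\mathcal U(P)$ | $\rho$ | $\tau$ |
|---|---|---|---|
| Contamination | $\{(1-c)P+cP':P'\text{ any distribution}\}$ | $c$ | $c$ |
| Total variation | $\{Q:\mathrm{TV}(Q,P)\le c\}$ | $c$ | $c$ |
| Interval | $\{Q:\lVert Q-P\rVert_\infty\le c\}$ | $c$ | $c$ |
| KL or $\chi^2$ | $\{Q:D(Q\Vert P)\le c\}$ | $0$ | $c$ |

The last row uses $\mathrm{KL}\le\chi^2\le\tau^2$ for the distributions in condition 2.

## 4 Hardness of Robust Planning

Throughout this section, fix a rational $\eta\in(0,1/2]$ and a regular rule with rational $\rho,\tau$.

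### 4.1 Lower bounds on time and memory

**Theorem 1** (Computational hardness). *Fix $\xi\in(0,1)$. Given a robust POMDP with the uniform $\eta$-noisy sensor and a number $c$, it is PSPACE-hard to distinguish*
$$V^\star\ge c+2H^{1-\xi}\qquad\text{from}\qquad V^\star\le c.$$
*Moreover, suppose a randomized algorithm, given any such model, can execute an $H^{1-\xi}$-optimal policy in quasi-polynomial time. Then every language in PSPACE has a bounded-error quasi-polynomial-time algorithm.*

The second statement covers online planners that never write down a policy. Our next bound needs no complexity assumption.

**Theorem 2** (Memory lower bound). *For every $n$ there is a robust POMDP with an $\eta$-noisy sensor, $S=8n+2$, $A=O(n^2)$ and $H=O(n^6)$, in which every $1$-optimal policy uses at least $n/8$ bits. The same bound holds for the uniform sensor with $S=O(n^4)$ and $A=O(n^5)$.*

By comparison, polylogarithmic memory suffices for each fixed model in the uncertainty set.

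Both theorems use the adversary's ability to react to past actions, as in (1). We make no claim about the variant in which it must fix a Markov kernel before the episode.

### 4.2 Embedding a hidden automaton

Both lower bounds come from simulating a process whose state is never observed.

**Definition 3** (Hidden automaton). A hidden automaton with $K$ states and $n$ rounds consists of a distribution $v_1$ on $[K]$, maps $f_t:[K]\times\{\pm1\}^2\to[K]$, and a payoff $R:[K]\to[-1,1]$. A hidden state $k_1$ is drawn from $v_1$. In round $t$, a player sees a fresh fair coin $z_t$ and chooses a bit $x_t$, and then $k_{t+1}=f_t(k_t,z_t,x_t)$. Let $\mathrm{val}$ be the largest achievable $\mathbb E R(k_{n+1})$, and $\mathrm{val}_M$ the largest with $M$ memory states.

**Theorem 4** (Embedding). *Given a hidden automaton, a rational $\delta\in(0,1)$ and an integer $B\ge1$, one can construct a robust POMDP with an $\eta$-noisy sensor, horizon $B(n+1)$ and rewards in $[-2,2]$ such that*
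$$B\Delta\,\mathrm{val}\le V^\star\le B\Delta(\mathrm{val}+\delta),\qquad \Delta=\Theta\Big(\frac{\delta(1-\rho)^2\eta^4\tau^2}{nK^4}\Big).$$
*Every policy with $M$ memory states has $V^\pi\le B\Delta(\mathrm{val}_M+\delta)$. Both upper bounds hold against one polynomial-time adversary.*

*One may take $S=4K+2$, or the uniform sensor with $S=O\big(nK^3/(\delta(1-\rho)\eta^2\tau)\big)$. In both cases $A=4KS$. The model and $\Delta$ are computable in time polynomial in the input length, $B$ and $1/\delta$.*

The map $r\mapsto(r+2)/4$ returns rewards to $[0,1]$ and divides all gaps by four.

**Construction.** Let $\theta=c_0\delta(1-\rho)\eta^2\tau/(nK^2)$, where $c_0>0$ is a sufficiently small absolute rational constant.

- **States.** There is a set $\mathcal J$ of $J$ *background* states, with $J$ even. For each $(k,\sigma)\in[K]\times\{\pm1\}$ there is a *live* state $[k,\sigma]$ and a *copy* state $[k,\sigma]'$. Define $z(s)=-1$ on half of $\mathcal J$ and $z(s)=1$ on all other states.

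- **Sensor.** Either $J=2$ and $\nu$ is uniform on $\mathcal J$, or $J=2\lceil2K/\theta\rceil$ and $\nu$ is uniform on all states. In both cases,
$$\nu(\mathcal J^c)\le\theta,\qquad\nu(\mathcal J^c)/J\le\theta^2.\tag{2}$$
Put $p=\eta\,\nu(\mathcal J)\in[\eta/2,\eta]$ and $\kappa=(1-\rho)p$.

- **Actions.** An action consists of a *report* $\hat o$, which is a state, a bit $x$, and a *bet* $(i,\beta)\in[K]\times\{\pm1\}$.

- **Transitions.** For $v$ equal to zero or to a distribution on $[K]$, define
$$Q_v(j)=\frac{1-\theta}{J}\quad(j\in\mathcal J),\qquad Q_v([k,\sigma])=\frac{\theta}{2K}\big(1+\tau\sigma v(k)\big),$$
with no mass on copies. By Assumption 2, $Q_v\in\mathcal U(Q_0)$. The initial distribution is $Q_{v_1}$. Time is divided into $B$ blocks with steps $t=1,\dots,n+1$. If $t\le n$, the state is $[k,\sigma]$ and $\hat o\in\mathcal J$, the nominal next state is deterministically
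$$[f_t(k,z(\hat o),x),\sigma]'.$$
We call this a *copy transition*. Every other nominal transition is $Q_0$.

- **Rewards.** Let $g(k,\sigma)=1+\beta\sigma\mathbf 1\{k=i\}$. Set $\psi_t=0$ on $\mathcal J$, and
$$\psi_t([k,\sigma]')=g(k,\sigma),\qquad \psi_t([k,\sigma])=-\kappa\,g(k,\sigma)+\mathbf 1\{t=n+1\}\,\kappa\Big(1+\frac{\sigma R(k)}K\Big).$$
The reward in state $s$ is
$$\underbrace{\mathbf 1\{\hat o=s\}-\mathbb O(s\mid s)}_{\text{report term}}+\frac{w_t}{16},\qquad w_t=\mathbf 1\{\hat o\in\mathcal J\}\psi_t(s)+\underbrace{\mathbf 1\{t=1\}\frac{\kappa p\theta\tau\beta v_1(i)}{K}}_{\text{opening term}}.$$

Finally, put $\Delta=\kappa p\theta\tau/(16K^2)$.

The adversary encodes the law $v_t$ of the automaton's state by playing $Q_{v_t}$. Only a fraction $\kappa$ of this signal reaches the copy states, so the bet compares the copies with $\kappa$ times the new live signal. If the adversary updates $v_t$ correctly, no bet is profitable to first order. The proof is in Appendix A.

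## 5 Matching Upper Bounds

### 5.1 Polynomial space and nearly linear memory

**Theorem 5.** *For $\epsilon\in(0,1]$, every robust POMDP has an $\epsilon$-optimal policy using $O(S\log(2H/\epsilon))$ bits. Suppose linear functions can be minimized over $\mathcal U(P)$ to any specified precision in polynomial space. Then $V^\star$ can be approximated within $\epsilon$ in polynomial space.*

The computational condition holds for every rule in Section 3, so for those rules the problem in Theorem 1 is PSPACE-complete. Theorem 5 assumes nothing about the sensor. Together with Theorem 2, it shows that observability saves at most a logarithmic factor in worst-case memory as a function of $S$.

### 5.2 Error proportional to the horizon

**Theorem 6.** *For contamination or total variation sets of radius $\rho>0$ and any $\epsilon\in(0,1]$, an $\epsilon H$-optimal policy can be computed in time polynomial in the input length and $(OA)^{1/(\rho\epsilon)}$.*

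For these rules, the error $H^{1-\xi}$ in Theorem 1 therefore cannot be raised to a constant fraction of $H$ unless P = PSPACE.

## Appendix A. Proof of Theorem 4

The size and reward bounds follow from the construction. It remains to bound the expected reward of one block. Step 1 gives a policy that earns $\Delta\,\mathrm{val}$ against every adversary. Step 2 defines an adversary and describes the agent's beliefs against it. Step 3 bounds each reward term, and Step 4 compares the result with the automaton. In this appendix, $O(\cdot)$ hides only absolute constants.

### A.1 Step 1: a policy for the agent

Fix a deterministic optimal strategy for the automaton. Given $z_1,\dots,z_{t-1}$, let $\varphi_t(k)\in[-1,1]$ be its expected payoff from state $k$ at the start of round $t$. Then
$$\varphi_{n+1}=R,\qquad\varphi_t(k)=\mathbb E_{z_t}\,\varphi_{t+1}(f_t(k,z_t,x_t)),\qquad\langle v_1,\varphi_1\rangle=\mathrm{val},$$
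where both $x_t$ and $\varphi_{t+1}$ depend on $z_t$.

The agent reports $\hat o_t=o_t$, feeds $z_t=z(o_t)$ to the strategy, and plays the resulting bit. Independently of $o_t$, it draws $i$ uniformly and draws $\beta$ with mean $\varphi_t(i)$.

The report term has mean zero. The opening term has mean $\kappa p\theta\tau\,\mathrm{val}/K^2=16\Delta\,\mathrm{val}$. The mean of $g(k,\sigma)$ is
$$G_t(k,\sigma)=1+\sigma\varphi_t(k)/K\ge0.$$

Let $\tilde w_t$ be $w_t$ without the opening term. Define $\Phi_t=pG_t(k,\sigma)$ if $s_t=[k,\sigma]'$, and $\Phi_t=0$ otherwise. Set $\Phi_{n+2}=0$. We claim that against every adversary, conditionally on the trajectory up to and including $s_t$,
$$\mathbb E[\tilde w_t+\Phi_{t+1}]\ge\Phi_t.\tag{3}$$

If $s_t\notin\mathcal J$, then $o_t\in\mathcal J$ with probability $p$, and given this event $z(o_t)$ is a fair coin. Since $\Phi_{t+1}\ge0$, the following cases prove (3).

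- **Background state.** Here $\tilde w_t=\Phi_t=0$.
- **Copy state.** Here $\mathbb E\tilde w_t=pG_t(k,\sigma)=\Phi_t$.
- **Live state, $t\le n$.** Here $\mathbb E\tilde w_t=-\kappa pG_t(k,\sigma)$. By Assumption 2, a copy transition reaches its nominal target with probability at least $1-\rho$. Hence
$$\mathbb E\Phi_{t+1}\ge p(1-\rho)\cdot p\,\mathbb E_{z_t}G_{t+1}(f_t(k,z_t,x_t),\sigma)=\kappa pG_t(k,\sigma).$$
- **Live state, $t=n+1$.** The two terms of $\psi_t$ cancel in expectation, because $\varphi_{n+1}=R$.

Summing (3) gives $\sum_t\mathbb E\tilde w_t\ge\mathbb E\Phi_1\ge0$. Each block therefore earns at least $\Delta\,\mathrm{val}$.

### A.2 Step 2: an adversary and the induced beliefs

In each block, the adversary starts from $v_1$ and lets $v_{t+1}$ be the image of $v_t$ under $f_t(\cdot,z(\hat o_t),x_t)$. It replaces $Q_0$ by $Q_{v_{t+1}}$, or by $Q_{v_1}$ at the last step of the block. On a copy transition, it moves mass $\rho$ to the uniform distribution on $\mathcal J$. These choices are allowed by Assumption 2 and take polynomial time.

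Fix any policy and any block. Let $\mathcal H_t$ consist of the agent's observations, actions and used randomness before $o_t$, including those of earlier blocks. It determines $v_t$. Let $b_t$ be the law of $s_t$ given $\mathcal H_t$. Let $c_t$ be the probability, given $\mathcal H_t$, that step $t-1$ was a copy transition, with $c_1=0$. Then
$$b_t=(1-c_t)Q_{v_t}+\rho c_t\,\mathrm{Unif}(\mathcal J)+(1-\rho)C_t,\tag{4}$$
where $C_t$ is the measure of total mass $c_t$ that records the nominal target of that transition.

By (4), $b_t$ gives live states total mass at most $\theta$. A copy transition starts from a live state, so $\mathbb Ec_t\le\theta$. Both $b_t$ and $\nu$ are constant on $\mathcal J$, and $b_t(\mathcal J^c)\le\theta+c_t$. With (2), this gives
$$\mathbb P(o_t\notin\mathcal J)\le2\theta,\qquad\mathbb E\,\mathrm{TV}(b_t,\nu)\le3\theta.\tag{5}$$

**Misreports.** Define
$$m_t=\mathbb P(\text{no glitch at step }t,\ \hat o_t\ne o_t),\qquad d_t=\mathbb P(\hat o_t\ne o_t),$$
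and $m_0=0$. The glitch is independent of $\mathcal H_t$. Given $\mathcal H_t$, the observation has law $b_t$ without a glitch and $\nu$ with one. By (5), the probability of a misreport given a glitch is at most $m_t/(1-\eta)+3\theta$. Thus
$$d_t\le2m_t+3\theta.\tag{6}$$

**Posterior probability of a glitch.** Define
$$y_t=\mathbf 1\{\hat o_t\in\mathcal J\}\,\mathbb P(\text{glitch at step }t\mid\mathcal H_{t+1}),$$
and define $y_t^\circ$ in the same way with $o_t$ in place of $\hat o_t$. Let $q_t=\mathbb P(o_t\in\mathcal J\mid\mathcal H_t)$. The conditional law of $o_t$ is constant on $\mathcal J$, so Bayes' rule gives $y_t^\circ=\mathbf 1\{o_t\in\mathcal J\}\,p/q_t$. Hence
$$\mathbb E|y_t^\circ-p|=2p\,\mathbb E(1-q_t)\le2\theta.$$
Since $y_t=y_t^\circ$ unless there is a misreport, (6) yields
$$\mathbb E|y_t-p|\le2m_t+5\theta.\tag{7}$$

**The copied mass.** Write $C_t=C_t^{\rm g}+C_t^{\rm n}$, according to whether step $t-1$ did or did not glitch, and let $|\cdot|$ denote total mass. Both measures vanish for $t=1$. A copy transition without a glitch requires a misreport, so
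$$\mathbb E|C_t^{\rm n}|\le m_{t-1}.\tag{8}$$

Given $\mathcal H_{t-1}$ and a glitch at step $t-1$, the state $s_{t-1}$ is independent of that step's observation and action. Therefore
$$C_t^{\rm g}=y_{t-1}(1-c_{t-1})\cdot\big(\text{image of the live part of }Q_{v_{t-1}}\text{ under the copy map}\big).\tag{9}$$
In particular, $|C_t^{\rm g}|\le\theta$.

### A.3 Step 3: the reward terms

**Report term.** Its expectation is
$$\mathbb E\big[\mathbf 1\{\hat o_t=s_t\}-\mathbf 1\{o_t=s_t\}\big]=-m_t+\mathbb E\big[\mathbf 1\{\text{glitch}\}\,(b_t(\hat o_t)-b_t(o_t))\big].$$
There are three cases for the last difference.

- It vanishes if $\hat o_t=o_t$ or both lie in $\mathcal J$.
- If $\hat o_t\notin\mathcal J$ is a misreport, it is at most $\theta+|C_t^{\rm n}|$.
- If $\hat o_t\in\mathcal J$ and $o_t\notin\mathcal J$, it is at most $1/J$.

The glitch has probability $\eta\le1/2$ independently of $\mathcal H_t$. Using (2) and (8), the expected report term is at most
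$$-m_t+\tfrac12m_{t-1}+\theta d_t+\theta^2.\tag{10}$$

**Bets without a glitch.** In this case $\tilde w_t\ne0$ requires $o_t=s_t\notin\mathcal J$ and $\hat o_t\in\mathcal J$, which is a misreport. Since $\psi_t\le2$, the contribution to $\mathbb E\tilde w_t$ is at most $2m_t$.

**Bets with a glitch.** Given $\mathcal H_t$ and a glitch, $s_t$ has law $b_t$ independently of the action. The contribution is therefore $\mathbb E[y_t\langle b_t,\psi_t\rangle]$. For the bet $(i,\beta)$ made at step $t$, put
$$\Gamma_t=\sum_{k,\sigma}Q_{v_t}([k,\sigma])\,g(k,\sigma)=\theta\Big(1+\frac{\tau\beta v_t(i)}K\Big)\in[0,2\theta].$$

The image measure in (9) gives the same sum. Indeed, writing $f=f_{t-1}(\cdot,z(\hat o_{t-1}),x_{t-1})$,
$$\sum_{k,\sigma}\frac\theta{2K}\big(1+\tau\sigma v_{t-1}(k)\big)\big(1+\beta\sigma\mathbf 1\{f(k)=i\}\big)=\theta+\frac{\theta\tau\beta}K\sum_{k:f(k)=i}v_{t-1}(k)=\Gamma_t.$$

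For $2\le t\le n+1$, equations (4) and (9) show that the terms of $\langle b_t,\psi_t\rangle$ containing $g$ have a sum of absolute value at most
$$(1-\rho)\,\big|y_{t-1}(1-c_{t-1})-p(1-c_t)\big|\,\Gamma_t+2|C_t^{\rm n}|.$$
By (7), (8), $\mathbb Ec_{t-1},\mathbb Ec_t\le\theta$ and $y_t\le1$, their contribution is at most
$$2m_{t-1}+O(\theta m_{t-1}+\theta^2).\tag{11}$$

At $t=1$ we have $b_1=Q_{v_1}$, and the opening term equals $\kappa p(\Gamma_1-\theta)$. The glitch contribution and the opening term together have mean
$$\mathbb E\big[-\kappa y_1\Gamma_1+\kappa p(\Gamma_1-\theta)\big]=-\kappa p\theta+O(\theta m_1+\theta^2).\tag{12}$$

Finally, let $W=\langle v_{n+1},R\rangle\in[-1,1]$. The term of $\psi_{n+1}$ containing $R$ contributes
$$\kappa\theta\,\mathbb E\Big[y_{n+1}(1-c_{n+1})\Big(1+\frac{\tau W}{K^2}\Big)\Big]=\kappa p\theta+16\Delta\,\mathbb EW+O(\theta m_{n+1}+\theta^2).\tag{13}$$

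The terms $\pm\kappa p\theta$ in (12) and (13) cancel. Put $m=\sum_{t=1}^{n+1}m_t$. Adding all contributions and using (6), the expected reward of the block is at most
$$\Delta\,\mathbb EW+\Big(-1+\frac12+\frac4{16}+O(\theta)\Big)m+O(n\theta^2).\tag{14}$$

### A.4 Step 4: comparison with the automaton

Starting from the same $\mathcal H_1$, run a second instance of the policy on independent observations uniform on $\mathcal J$. Use their $z$-values as the coins, and the policy's bits as the moves.

This is a legal randomized strategy for the automaton, because a player can generate each observation from the corresponding coin. It has $M$ memory states if the policy does. Its expected payoff is therefore at most $\mathrm{val}$, or $\mathrm{val}_M$ in the bounded-memory case.

The conditional law of each real observation is constant on $\mathcal J$. We can thus couple the two runs so that their coins and bits agree until some $o_t\notin\mathcal J$ or $\hat o_t\ne o_t$. By (5) and (6),
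$$\mathbb EW\le\mathrm{val}+2\sum_{t\le n}(2\theta+d_t)\le\mathrm{val}+O(m+n\theta),$$
and likewise with $\mathrm{val}_M$.

Substitute this into (14) and use $\Delta\le\theta$. The block earns at most
$$\Delta\,\mathrm{val}+\big(-\tfrac14+O(\theta)\big)m+O(n\theta^2).$$
For small $c_0$, the middle term is nonpositive. Since $\Delta\ge(1-\rho)\eta^2\tau\theta/(64K^2)$, we have $n\theta^2\le64c_0\delta\Delta$, so the last term is at most $\delta\Delta$. The same bound holds with $\mathrm{val}_M$ for bounded memory. Summing over the $B$ blocks completes the proof. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

We combine the hidden-clause construction of Papadimitriou and Tsitsiklis (1987) with the following theorem of Shamir (1992): every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$.

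Given an input, pad the protocol with ignored bits so that each round consists of one coin followed by one prover bit. At the end, let the prover also send the gate values of the verifier's decision circuit. There is a CNF formula with polynomially many clauses, say $N$, which holds exactly when these values are correct and the verifier accepts.

The automaton draws a uniformly random clause and records whether a literal seen so far satisfies it. Thus $K=2N$. Its payoff is $1$ if the clause is satisfied and $-1$ otherwise.

On a yes-instance, $\mathrm{val}=1$. On a no-instance, every strategy leaves some clause false with probability at least $1/2$. The hidden clause is independent of the transcript, so $\mathrm{val}\le1-1/N=1-2/K$.

Apply Theorem 4 with the uniform sensor and $\delta=1/K$. After rescaling the rewards, the values in the two cases are separated by $B\Delta/(4K)$, at a known threshold. Choose a polynomially bounded $B$ with $B^\xi\ge8K(n+1)/\Delta$. Since $H=B(n+1)$, the separation is at least $2H^{1-\xi}$.

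For the second statement, simulate the assumed algorithm against the adversary of Theorem 4. Its expected reward is at least $c+H^{1-\xi}$ on yes-instances and at most $c$ on no-instances. Averaging $O(H^2)$ independent episodes distinguishes the two with bounded error. ∎

### B.2 Proof of Theorem 2

Use an automaton with $2n$ rounds and states $(j,\sigma)\in[n]\times\{\pm1\}$. It starts at $(j,1)$ with $j$ uniform. It multiplies $\sigma$ by $z_j$ in round $j$ and by $x_{n+j}$ in round $n+j$, and its payoff is $\sigma$. The expected payoff is
$$\frac1n\sum_{j=1}^n\mathbb E[z_jx_{n+j}],$$
so $\mathrm{val}=1$.

Consider a strategy with $M$ memory states, and fix the coins and private randomness of the last $n$ rounds. Its output in these rounds is then one of at most $M$ fixed strings, while $z_1,\dots,z_n$ remain independent fair coins. The sub-Gaussian maximal inequality gives
$$\mathrm{val}_M\le\sqrt{2\ln M/n}.$$
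This is at most $1/2$ when $\log_2M\le n/8$.

Apply Theorem 4 with $K=2n$, $\delta=1/4$ and $B=\lceil32/\Delta\rceil$. After rescaling, every policy with at most $n/8$ bits is suboptimal by at least $B\Delta/16\ge2$. Since $\Delta=\Theta(n^{-5})$, the horizon is $O(n^6)$. The two sensors give $S=8n+2$ and $S=O(n^4)$, respectively, and $A=4KS$. ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Theorem 5

Let $\zeta=\epsilon/(4H)$, and consider vectors in $[-2H,2H]^S$ whose entries are multiples of $\zeta$. Regard the right side of (1) as a *backup* of an action rule $\pi(\cdot\mid\cdot)$ and continuation vectors $(\alpha^{o,a})$. The backup is monotone in these vectors and commutes with adding a common constant.

Fix an evaluation of the backup that is accurate to $\zeta$. Also fix a polynomial bit precision for action rules, such that rounding a rule changes the backup by at most $\zeta$.

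Call the zero vector $(H+1)$-*feasible*. Call a grid vector $h$-*feasible* if it is coordinatewise at most the evaluated backup of some rounded action rule and some $(h+1)$-feasible vectors. Backward induction gives two facts.

1. For every policy $\pi$, some $h$-feasible vector is at least $\alpha_h^\pi-3\zeta(H+1-h)$. At each step, rounding the rule, evaluating the backup and rounding down to the grid each cost at most $\zeta$.
2. For every $h$-feasible $\alpha$, some policy has $\alpha_h^\pi\ge\alpha-\zeta(H+1-h)$. It stores $\alpha$, follows a fixed witnessing action rule, and replaces $\alpha$ by $\alpha^{o,a}$ after $(o,a)$.

Maximizing $\langle\mu_1,\alpha\rangle$ over $1$-feasible vectors therefore approximates $V^\star$ within $\epsilon$. It also yields an $\epsilon$-optimal policy whose memory is one grid vector, which takes $O(S\log(2H/\epsilon))$ bits.

To test feasibility, enumerate the polynomial-size witnesses and test their continuation vectors recursively. The recursion has depth $H$, so polynomial space suffices. ∎

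### C.2 Proof of Theorem 6

Consider an interval of steps as a separate problem with zero terminal reward, and define
$$\overline u_h=\max_\pi\max_s\alpha_h^\pi(s),\qquad\underline u_h=\max_\pi\min_s\alpha_h^\pi(s).$$
Under either rule, the adversary may mix the nominal transition with weight $\rho$ on the worst state for the continuation policy. Hence (1) gives
$$\overline u_h\le1+(1-\rho)\overline u_{h+1}+\rho\,\underline u_{h+1}.$$
Rewards are nonnegative, so $\underline u_h\ge\underline u_{h+1}$. By induction, $\overline u_h-\underline u_h\le1/\rho$.

Let $L=\lceil2/(\rho\epsilon)\rceil$, and suppose first that $H\ge L$. Divide the horizon into at most $2H/L$ intervals of length at most $L$. On each, play a policy attaining $\underline u$ at its first step. This guarantees the sum of these $\underline u$-values.

Conversely, the adversary can hold any policy to the sum of the $\overline u$-values, by responding optimally within each interval. The loss is thus at most $2H/(\rho L)\le\epsilon H$.

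Each interval can be solved in sequence form (Koller et al., 1996). For every observation–action history $\omega$ in the interval, introduce a weight $q(\omega)\ge0$ and a vector $w_\omega\in\mathbb R^S$. Require $q(\emptyset)=1$, $\sum_aq(\omega oa)=q(\omega)$ for every $o$, and $w_\omega=0$ at terminal histories. At a history reaching step $h$, require
$$w_\omega(s)\le\sum_{o,a}\mathbb O_h(o\mid s)\Big[q(\omega oa)\,r_h(s,a)+\min_{Q\in\mathcal U(\mathbb T_h(\cdot\mid s,a))}\langle Q,w_{\omega oa}\rangle\Big].$$

Let $\pi$ be a policy with realization weights $q$, and $\pi^\omega$ its continuation after $\omega$. By (1) and positive homogeneity, the constraints imply $w_\omega\le q(\omega)\alpha_h^{\pi^\omega}$, and equality is feasible. Maximizing $\min_sw_\emptyset(s)$ therefore attains $\underline u$.

Each inner minimum is a linear program of size polynomial in $S$. Replacing it by its dual gives one linear program of size $\mathrm{poly}(S,L)\,(OA)^{O(L)}$. If $H<L$, the same program with objective $\langle\mu_1,w_\emptyset\rangle$ solves the whole problem exactly. ∎
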